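# Exact Solution of Sampled First-Order Dominance Models with Mixed-Integer Recourse and Piecewise Smooth Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study first-order dominance constraints induced by mixed-integer linear recourse. The benchmark has a piecewise smooth, possibly continuous, distribution function, and dominance is required on a compact interval where this function is positive. With $L$ scenarios, this amounts to as many as $L$ coupled chance constraints. Consider a fixed model with bounded first stage and strictly dual feasible recourse, whose right-hand sides are sampled independently from a known positive density with integrable derivatives and finite moments of all orders. We give a randomized algorithm that is always exact and, with high probability, needs $O(L^{2+\varepsilon})$ real-number operations, whatever the dimensions of the model. The bound is $O(L^{1+\varepsilon})$ if all recourse costs are positive or if the continuous recourse variables are free of cost. The proof rests on a switching lemma for the Brownian bridge and an isolation result for nearly dominating decisions.

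## 1 Introduction

Consider the random mixed-integer linear program

$$\min\{c^\top x+q^\top y:\ Tx+Wy=z,\ x\in X,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\},\tag{1}$$

where $x$ is chosen before, and $y$ after, observing $z\in\mathbb R^s$. The set $X\subset\mathbb R^m$ is a bounded polyhedron, possibly with integer requirements. We split $y=(\bar y,y')$, $W=(\bar W,W')$, $q=(\bar q,q')$ into integer and continuous parts. A decision $x$ incurs the cost

$$f(x,z)=c^\top x+\Phi(z-Tx),\qquad \Phi(t):=\min\{q^\top y:\ Wy=t,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\},$$

with $\min\emptyset=+\infty$. This cost dominates a benchmark to first order if its distribution function lies above the distribution function $D$ of the benchmark. For scenarios $z_1,\dots,z_L$ drawn independently from a distribution $\mu$, we obtain the problem

$$\min\big\{g^\top x:\ x\in X,\ \ \#\{l: f(x,z_l)\le\xi\}\ge L\,D(\xi)\ \ \forall\xi\in[\xi_-,\xi_+]\big\}.\tag{2}$$

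As in [7], dominance is imposed on a compact interval. Without such a restriction, no finite sample could dominate a normal benchmark, for instance. We assume:

**(A1)** (strictly dual feasible recourse) $W^\top\pi<q$ for some $\pi\in\mathbb R^s$.

**(A2)** (smooth data) $\mu$ has finite moments of all orders and a positive $C^\infty$ density $p$, all of whose partial derivatives are integrable.

**(A3)** (piecewise smooth benchmark) $D(\xi_-)>0$, and $[\xi_-,\xi_+]$ splits into finitely many intervals on each of which $D$ agrees with a $C^\infty$ function on $\mathbb R$.

Nondegenerate normal distributions and their finite mixtures fulfil (A2). Finite benchmarks, normal benchmarks, and their mixtures fulfil (A3) as soon as $D(\xi_-)>0$.

Dominance constraints of this kind were introduced by Gollmer, Neise, and Schultz [9]. For a benchmark with $K$ realizations they derived an equivalent mixed-integer program with $KL$ second-stage blocks, and a branch-and-bound method designed for $K\ll L$. They gave no bound on its effort, and proving optimality was often the bottleneck in their experiments. For a strictly increasing $D$, problem (2) corresponds to $K$ of order $L$.

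Further formulations and relaxations of first-order dominance are found in [13, 15]. In the worst case, two-stage mixed-integer programs are W[1]-hard in their block dimensions [2]. The fixed-parameter algorithm for 4-block programs [12] requires integer variables and bounded entries in the scenario blocks, so it does not cover (2). On the average-case side, [8] bounds branch-and-price trees for random binary packing recourse. Closest in spirit is [10], where a Brownian path is maximized quickly because it has few near-maximizers. We know of no bound with a dimension-free exponent when the number of chance constraints grows with the sample.

We prove such a bound. Put

$$\kappa:=0\ \text{ if } q>0 \text{ or } q'=0,\qquad \kappa:=1\ \text{ otherwise.}$$

The case $q'=0$ includes pure integer recourse with slack variables. Theorem 4.2 states that, under (A1)–(A3) and for every $\varepsilon>0$, an algorithm that always solves (2) exactly needs only $O(L^{1+\kappa+\varepsilon})$ operations with high probability. All data other than the sample are fixed, and the constant depends on them. No convexity, constraint qualification, or uniqueness of solutions is assumed. An *operation* is one of the following:

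- a real arithmetic operation, comparison, or random choice;
- an evaluation of $D$ or of one of its quantiles;
- an evaluation of $\mu[\mathbf Az\le b]$ for a matrix $\mathbf A$ with linearly independent rows.

The difficulty is that every decision has its own critical cost levels, and these depend on the sample. Section 2 shows that few levels and few regions of decisions matter nevertheless. Section 3 presents the algorithm, and Section 4 bounds its effort.

## 2 Structure and Stability

Fix a small $\gamma>0$ and let $L$ be large. Let $\lambda,\delta$ be the powers of two with $L^\gamma\le\lambda<2L^\gamma$ and $1/2<L\delta\le1$. Constants $C$ are independent of $L$. The symbol $\lambda^*$ denotes a quantity that is at most $\lambda^{C_0}$ for large $L$, where $C_0$ depends on the model but **not on $\gamma$**. We take $\gamma$ so small that the finitely many such bounds below are less than $\sqrt L$.

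An event is *likely* if its probability is $1-O(L^{-A})$ for every $A$, uniformly in its parameters. Polynomially many likely events are likely to hold together.

### 2.1 Level Sets

A decision enters the constraint through $t=Tx$ and $\tau=c^\top x$. Throughout, $t$ ranges over a fixed cube $Q_0\supseteq TX$ with integer vertices, and $\tau$ over a fixed compact interval with integer ends that contains all $c^\top x$. Levels $\eta$ range over a fixed interval $E=[-\bar\eta,\bar\eta)$, with $\bar\eta$ an integer, that contains all $\xi-\tau$ with $\xi\in[\xi_-,\xi_+]$.

The cone $\{(W'y',q'^\top y'+r):y'\ge0,\ r\ge0\}$ is given by finitely many inequalities $a_j^\top t\le\alpha_j\eta$ with $\alpha_j\ge0$. If $q'=0$, we choose them so that $\alpha_j=0$ whenever $a_j\ne0$.

The relations $Wy=z-t$ and $q^\top y\le\eta$ imply $(q-W^\top\pi)^\top y\le\eta-\pi^\top(z-t)$. By (A1), then $\|y\|\le C(1+\|z\|)$. Hence there is a set $\mathcal Y$ of $\lambda^*$ nonnegative integer vectors such that, for $\|z\|\le\lambda$, we have $\Phi(z-t)\le\eta$ if and only if $z$ belongs to

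$$S(t,\eta):=\bigcup_{\bar y\in\mathcal Y}\ \bigcap_j\ \{z:\ a_j^\top(z-t-\bar W\bar y)\le\alpha_j(\eta-\bar q^\top\bar y)\}.\tag{3}$$

Inside a fixed ball, only a fixed finite set of vectors $\bar y$ contributes. We call the numbers $\bar q^\top\bar y$, $\bar y\in\mathcal Y$, *jump levels*, and put

$$N(t,\eta):=\#\{l:z_l\in S(t,\eta)\},\qquad F(t,\eta):=\mu(S(t,\eta)),\qquad R:=N-LF.$$

Both $N$ and $F$ are nondecreasing and right-continuous in $\eta$.

Let $n(\xi):=\lceil L\,D(\min\{\xi,\xi_+\})\rceil$ for $\xi\ge\xi_-$, and $n(\xi):=0$ otherwise. For integers $n(\xi_-)\le i\le n(\xi_+)$ let $\xi_i:=\inf\{\xi:n(\xi)\ge i\}$. For $v=(t,\tau)$ define

$$u(v,i):=F(t,\xi_i-\tau),\qquad Y(v,i):=N(t,\xi_i-\tau)-i,\qquad M(v):=\min_iY(v,i).$$

We write $M(x)$ for $M(Tx,c^\top x)$. If all $\|z_l\|\le\lambda$, right-continuity shows that $x\in X$ is feasible if and only if $M(x)\ge0$. In that case $N(t,\eta)\ge n(\eta+\tau)$ for all $\eta\in E$.

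**Lemma 2.1** *With $\lambda^*$ operations, $E$ can be split into $\lambda^*$ intervals, possibly single points, on each of which $1_{S(t,\eta)}(z)$ is a signed sum of $\lambda^*$ indicators $1[\mathbf Az\le b(t,\eta)]$. Each $\mathbf A$ consists of linearly independent rows $a_j^\top$ (possibly none), and each $b$ is affine with bounded slopes.*

**Proof:** Membership in (3) means that $(a_j^\top(z-t)-\alpha_j\eta)_j$ lies in a union of $|\mathcal Y|$ fixed lower orthants. Cutting at the coordinates of their apexes splits this union into $\lambda^*$ boxes. Its indicator is therefore a signed sum of $\lambda^*$ orthant indicators.

It remains to treat a product of factors $\chi_j=1[a_j^\top z\le b_j]$ with $b_j=a_j^\top t+\alpha_j\eta+\text{const}$. Suppose their normals satisfy $\sum\theta_ja_j=0$ with $\theta\neq0$. Then $\sum\theta_jb_j$ is an affine function of $\eta$ alone, and we split $E$ according to its sign. After replacing $\theta$ by $-\theta$ if necessary, either $\sum\theta_jb_j<0$, or this sum vanishes and some $\theta_j<0$. Summing the terms $\theta_j(a_j^\top z-b_j)$ shows that

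$$\prod_{\theta_j>0}\chi_j\prod_{\theta_j<0}(1-\chi_j)=0.$$

This relation, known from [17], expresses the product by products with fewer factors. Boundedly many repetitions complete the proof. □

By (A2), the functions $b\mapsto\mu[\mathbf Az\le b]=\int_{\mathbf Az\le0}p(z+\mathbf A^+b)\,dz$, with $\mathbf A^+$ a right inverse, have bounded derivatives of every order.

**Proposition 2.2** *There are a number $\Lambda=\lambda^*$ with $\Lambda\ge\lambda$ and a test, using $L\lambda^*$ operations, that the sample is likely to pass. Every sample that passes satisfies $\|z_l\|\le\lambda$ for all $l$, and the following.*

*(i) If $\|t-t'\|_\infty\le h$ and $\delta\le h\le1$, then $|R(t,\eta)-R(t',\eta)|\le G_h:=\Lambda\sqrt{h/\delta}$.*

*(ii) Fix $(t,\eta)$. Let $(t',\eta')$ vary subject to $\|t'-t\|_\infty\le\delta$ and $\eta\le\eta'\le\eta+\delta$, with no jump level in $(\eta,\eta']$. Then at most $\Lambda$ scenarios change their membership in $S(t',\eta')$, and $LF(t',\eta')$ varies by at most $\Lambda$.*

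**Proof:** The test first checks $\|z_l\|\le\lambda$, which is likely by (A2). All thresholds in (3) and Lemma 2.1 lie in $(-C\lambda,C\lambda)$ for an integer $C$. Call *elementary* the left-open dyadic intervals in $(-C\lambda,C\lambda]$ with length in $[\delta,1]$, and also $(-\infty,-C\lambda]$, to which we assign length 1. For a product $\mathcal R$ of elementary intervals, let its volume be the product and its width the minimum of these lengths. For each of the finitely many matrices $\mathbf A$, the test requires

$$\big|\#\{l:\mathbf Az_l\in\mathcal R\}-L\mu[\mathbf Az\in\mathcal R]\big|\le\lambda\sqrt{\operatorname{width}(\mathcal R)/\delta}\qquad\forall\mathcal R.\tag{4}$$

The derivative bounds give $\mu[\mathbf Az\in\mathcal R]\le C\operatorname{vol}(\mathcal R)$, so (4) is likely by Bernstein's inequality. It holds automatically for boxes of volume below $\delta$ that contain no sample point. Only $L\lambda^*$ other boxes exist, and sorting yields their counts.

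By (4) with one row, each relevant slab of width $O(\delta)$ with normal $a_j\neq0$ contains $O(\lambda)$ scenarios. Its measure is $O(\delta)$. In (ii), the inequalities with $a_j=0$ keep their truth values, so membership changes only within $\lambda^*$ such slabs. This proves (ii).

For (i), consider one term of Lemma 2.1. Rounding its thresholds to $\delta\mathbb Z$ causes an error $O(\lambda)$. Changing one rounded threshold by $O(h)$ adds or removes $\lambda^*$ elementary boxes of width $O(h)$. Now sum (4). □

*Grid points* are pairs $(t,\tau)$ where $t\in\delta\mathbb Z^s$, and $\tau$ either lies in $\delta\mathbb Z$ or equals some $\xi_i$ minus a jump level. There are polynomially many. The *rounding* $v^\circ=(t^\circ,\tau^\circ)$ of $v=(t,\tau)$ rounds $t$ down and $\tau$ up to the grid. No jump level lies in $(\xi_i-\tau^\circ,\xi_i-\tau]$. So, if the test is passed,

$$|Y(v,i)-Y(v^\circ,i)|\le\Lambda\qquad\forall i.\tag{5}$$

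The same holds with any point within distance $\delta$ of $t$ in place of $t^\circ$.

### 2.2 Few Levels Matter

For fixed $t$ we can write $N(t,\eta)=\#\{l:U_l\le F(t,\eta)\}$ with independent uniform variables $U_l$. By the Komlós–Major–Tusnády theorem [11], an extended probability space carries a Brownian bridge $B$ for which it is likely that

$$\sup_\eta\big|R(t,\eta)-\sqrt L\,B(F(t,\eta))\big|\le\log^2L.\tag{6}$$

By Gaussian tail bounds and chaining, it is also likely that

$$|B(u)-B(u')|\le\log L\cdot\max\{|u-u'|,L^{-2}\}^{1/2}\qquad\forall u,u'.\tag{7}$$

For a power of two $\ell\in[L^{-2},1/\lambda]$, the *bins* of length $\ell$ are the intervals $[j\ell,(j+1)\ell)$ partitioning $[0,1]$, the last one closed. Let $\psi$ be continuous, affine on bins, and zero at 0 and 1. Suppose it is nonconstant on at most $r$ bins and changes by at most $\sqrt\ell/\log L$ on each. The Cameron–Martin formula reads

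$$\mathbb P(\mathcal E+\psi)=\mathbb E\Big[1_{\mathcal E}\exp\Big(-\int\psi'\,dB-\tfrac12\int\psi'^2\Big)\Big].$$

For every event $\mathcal E$ on which (7) holds, it gives

$$\mathbb P(\mathcal E+\psi)\ge e^{-2r}\,\mathbb P(\mathcal E).\tag{8}$$

A *barrier* is a deterministic real function $\beta$ on a finite subset of $[0,1]$. A path *clears* $\beta$ if it is at least $\beta$ on this subset.

**Lemma 2.3** *For every $A$ there is a constant $k$ such that, for every barrier $\beta$, every $\ell$ as above, and $G=5\sqrt\ell/\lambda$, the following event has probability $O(L^{-A})$: $B$ clears $\beta-G$, and more than $k$ bins contain a point with $B<\beta+G$.*

**Proof:** Let $k=3k'+2$. On the event, there is a set $V$ of $k'$ such bins, none of them first or last, whose indices agree modulo 3. Fix the residue. Let $\mathcal E_V$ be the event that (7) holds, $B$ clears $\beta-G$, and each bin of $V$ contains a point with $B<\beta+G$.

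Let $\psi_j$ be the trapezoid that equals 1 on bin $j$ and falls to 0 across the two adjacent bins. Put $r_0=\lfloor\lambda/(15\log L)\rfloor$. For integers $1\le r_j\le r_0$, shift $B\in\mathcal E_V$ to

$$B'=B-3G\sum_{j\in V}r_j\psi_j.$$

On the three bins around $j\in V$, the maximum of $\beta-B'$ lies in $((3r_j-1)G,(3r_j+1)G]$. Elsewhere $\beta-B'\le G$. Thus $B'$ determines $V$ and all $r_j$, and the shifted events are disjoint. By (8), $\sum_V\mathbb P(\mathcal E_V)\le(e^4/r_0)^{k'}$. Take $k'>A/\gamma$. □

The next result says that if a path misses all of many barriers, it still misses them after being raised everywhere except near a few points. Its proof adapts Razborov's encoding proof [16] of Håstad's switching lemma.

**Proposition 2.4** *Given polynomially many barriers, the following is likely. If $B$ clears none of them, then there is a set $Z$ with $\{0,1\}\subseteq Z\subset[0,1]$ and $|Z|\le\lambda$ such that*

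$$B+\lambda^{-2}\operatorname{dist}(\cdot,Z)^{1/2}-L^{-1/2}$$

*clears none of them either.*

**Proof:** We use the boundedly many scales $\ell=\lambda^{-1},\lambda^{-2},\dots$, ending with the first that is at most $1/L$. Fix $A$. For a suitable $k$, outside an event of probability $O(L^{-A})$, (7) holds and the event of Lemma 2.3 fails for every barrier and scale. Call such paths *good*.

*One scale.* Put $H=\sqrt\ell/\lambda$. To each interior node $j\ell$ assign the hat function $H(1-|u/\ell-j|)^+$. For a set $V$ of interior nodes, let $\psi_V$ be the sum of their hats and $V^c$ the set of remaining interior nodes. Note that $0\le\psi_V\le H$.

Order the barriers. Fix a deterministic function $\psi$ with $0\le\psi\le H$, and let $B$ be good and such that $B+\psi$ clears no barrier. Start with $J_0=\emptyset$. As long as $B+\psi+\psi_{J_{i-1}^c}$ clears some barrier, perform step $i$:

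- Let $\beta_i$ be the first barrier it clears.
- Let $V_i$ consist of the nodes outside $J_{i-1}$ whose hats are positive at some point where $B+\psi<\beta_i$.
- Put $J_i=J_{i-1}\cup V_i$.

Then $B+\psi+\psi_{V_i}$ clears $\beta_i$, and the sets $V_i$ are nonempty and disjoint. Since $B$ clears $\beta_i-2H$, goodness gives $|V_i|\le2k$.

Let $r\ge1$ be an integer and $r'=\lceil e^{11k}\rceil r$. Let $\mathcal E$ be the event that $B$ is as above and at least $r'$ steps occur. We claim that

$$\mathbb P(\mathcal E)\le e^{-r}.\tag{9}$$

Let $\mathcal E_V\subseteq\mathcal E$ be the event that $V$ is the union of $r$ of the sets $V_1,\dots,V_{r'}$. Then $\sum_V\mathbb P(\mathcal E_V)=\binom{r'}{r}\mathbb P(\mathcal E)$.

Suppose $B'=B+\psi_V$ with $B\in\mathcal E_V$, and let $i$ be the least index used in $V$. Since $V_i\subseteq V\subseteq J_{i-1}^c$, the first barrier cleared by $B'+\psi$ is $\beta_i$. Every node of $V_i$ is an endpoint of a bin containing a point with $B'<\beta_i+H$. As $B\le B'$ and $B$ is good, there are at most $k$ such bins. Hence $B'$ determines $V_i$ up to $4^k$ choices.

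Subtracting $\psi_{V_i}$ and repeating, we see that each path lies in at most $4^{kr}$ of the sets $\mathcal E_V+\psi_V$. Each $\psi_V$ is nonconstant on at most $4kr$ bins. Therefore (8) yields

$$(r'/r)^r\,\mathbb P(\mathcal E)\le e^{8kr}4^{kr},$$

which proves (9).

*All scales.* Proceed from the finest scale to the coarsest, starting with $\psi=0$. When the procedure at a scale stops with the set $J$, add $\psi_{J^c}$ to $\psi$. Then $B+\psi$ still clears no barrier. The heights grow by the factor $\sqrt\lambda$, so $\psi\le H$ holds at the next scale.

At the $j$th scale use $r_j=\lceil\log^2L\rceil^j$. If the earlier scales kept their step bounds, then $\psi$ is one of at most $\exp(Cr_{j-1}\log L)$ deterministic functions. By (9) and a union bound, the probability that the path is good and some step bound fails is smaller than every power of $1/L$.

Let $Z$ consist of 0, 1, and the nodes of all final sets $J$. Its size is at most a power of $\log L$, hence at most $\lambda$. If $d=\operatorname{dist}(u,Z)\ge1/L$, take the largest scale $\ell\le d$, so that $\ell\ge d/\lambda$. This scale contributes its full height at $u$, namely $\sqrt\ell/\lambda\ge\sqrt d/\lambda^2$. If $d<1/L$, the function added to $B$ in the statement is negative at $u$. In both cases it is at most the final $\psi(u)$. □

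**Corollary 2.5** *For every $A$ there is a $k$ such that the following holds with probability $1-O(L^{-A})$. For every grid point $v$ and every dyadic $h\in[\lambda^3/L,1/\lambda]$ with $M(v)\ge-\sqrt{Lh}/\lambda$, the set $\{u(v,i):Y(v,i)\le\sqrt{Lh}/\lambda\}$ meets at most $k$ bins of length $h$.*

**Proof:** Apply (6) and Lemma 2.3 to the barrier $\beta(u)=\max\{(i-Lu)/\sqrt L:u(v,i)=u\}$, and take a union bound over $v$ and $h$. □

### 2.3 Few Decisions Matter

We now perturb $\mu$ in favour of one decision at all its critical levels at once. The construction uses the observation behind coarea formulas for nonlocal perimeters [18]: nested sets cannot separate two points in opposite ways. Put $u_0:=D(\xi_-)/2$.

**Lemma 2.6** *Fix $k$ and let $h\le1/\lambda$ be dyadic. There is a function $\operatorname{per}(t,\eta)\in[0,Ch]$ with the following property. Let $t_0\in Q_0$, and let $\mathcal L\subset E$ be a finite set such that $F(t_0,\mathcal L)$ meets at most $k$ bins of length $h$. Then there is a function $\varphi$ with $|\varphi|\le C$ and $\int\varphi=0$, supported on a subset of volume at most $Ch$ of a fixed ball, for which*

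$$\Delta(t,\eta):=\operatorname{per}(t,\eta)-\int_{S(t,\eta)}\varphi$$

*satisfies:*

*(i) $0\le\Delta\le Ch$.*

*(ii) $\Delta(t_0,\eta)=0$ for all $\eta\in\mathcal L$.*

*(iii) There are at most $Ch^{-\kappa}$ cubes of side $h$ such that $\Delta(t,\eta)\ge h$ whenever $t$ lies outside them and $F(t,\eta)\ge u_0$.*

**Proof:** Consider sets $\mathcal J$ of indices with $a_j\ne0$. Call $\mathcal J$ *loose* if there is a unit vector $e$ with $a_j^\top e\le0$ for all $j\in\mathcal J$ and with $\pi^\top e>0$ for some $\pi$ satisfying $W^\top\pi\le q$. Fix one such $e$ for each loose set. Sums over $e$ refer to these finitely many vectors.

Choose a ball $\mathbb B_0$ with $\mu(\mathbb B_0)\ge1-u_0/2$. Then $F(t,\eta)\ge u_0$ implies $\operatorname{vol}(S(t,\eta)\cap\mathbb B_0)\ge c_0$ for a constant $c_0>0$. Since $\Phi(z)\ge\pi^\top z$, there is a constant $r_0$ such that $z+re\notin S(t,\eta)$ for all $z\in\mathbb B_0$, all $r\ge r_0$, and all our vectors $e$. Enlarge the radius of $\mathbb B_0$ by $r_0+1$ to obtain $\mathbb B_1$.

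Put $w=C_1h$, with $C_1\ge1$ to be chosen, and $\partial_eS(z):=1_S(z)-1_S(z+we)$. Define

$$\operatorname{per}(t,\eta):=\sum_e\int_{\mathbb B_1}|\partial_eS(t,\eta)|,\qquad \zeta_e:=1_{\mathbb B_1}\operatorname{sign}\sum_{\eta\in\mathcal L}\partial_eS(t_0,\eta),$$

and $\varphi(z):=\sum_e(\zeta_e(z)-\zeta_e(z-we))$. Then $\int\varphi=0$ and, for $S=S(t,\eta)$,

$$\Delta(t,\eta)=\sum_e\int_{\mathbb B_1}\big(|\partial_eS|-\zeta_e\,\partial_eS\big).\tag{10}$$

Near $\mathbb B_1$, only boundedly many hyperplanes in (3) matter, and below we consider only these. This gives the bound on $\operatorname{per}$ and (i). The sets $S(t_0,\eta)$ are nested, so their differences $\partial_e$ never have opposite signs. This gives (ii).

Pick one level of $\mathcal L$ for each bin met, and let $\mathcal H$ be the family of their hyperplanes at $t_0$. Near $\mathbb B_1$, all sets belonging to one bin agree outside a set of volume $Ch$, because $p$ is bounded below there. Hence $\zeta_e$ is supported within distance $w$ of $\mathcal H$, apart from a set of volume $Ckh$, where $C$ is independent of $C_1$. The support bound for $\varphi$ follows.

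For (iii), let $F(t,\eta)\ge u_0$. Let $\mathcal J$ consist of those $j$ for which a hyperplane of $S=S(t,\eta)$ with index $j$ is parallel to a member of $\mathcal H$ and within distance $2w$ of it.

Suppose $\mathcal J$ is loose, with vector $e$. Steps of length $w$ in direction $e$ lead every point of $S\cap\mathbb B_0$ out of $S$ within $\lceil r_0/w\rceil$ steps. So the exit set $\{z\in S\cap\mathbb B_1:z+we\notin S\}$ has volume at least $c_0w/(r_0+1)$. An exit step leaves a half-space with $a_j^\top e>0$, so $j\notin\mathcal J$. The $w$-neighbourhood of its hyperplane meets that of $\mathcal H$ only transversally, in volume $O(w^2)$. By (10),

$$\Delta(t,\eta)\ge c_0w/(r_0+1)-Ckh-O(w^2)\ge h$$

for a large constant $C_1$ and all large $L$.

Suppose $\mathcal J$ is not loose. Then $(t,\eta)$ solves, up to an error $O(h)$, one of boundedly many systems

$$a_j^\top t+\alpha_j\eta=\text{const}_j\qquad(j\in\mathcal J).$$

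By (A1), the polyhedron $\{\pi:W^\top\pi\le q\}$ has interior points. So the $a_j$, $j\in\mathcal J$, span $\mathbb R^s$, since otherwise a vector orthogonal to them, or its negative, would make $\mathcal J$ loose. The homogeneous system thus has a solution space of dimension at most one. This confines $t$ to $C/h$ cubes of side $h$.

If $\kappa=0$, every homogeneous solution has $t=0$, which confines $t$ to $C$ cubes. For $q'=0$ this holds because $\alpha_j=0$. For $q>0$ we may assume $\eta\ge0$, so that $a_j^\top t\le0$ on $\mathcal J$. The dual polyhedron is now a neighbourhood of 0, so $t\ne0$ would make $\mathcal J$ loose. □

A *cell* is a half-open dyadic cube of side $h$, and $(t,\tau)$ lies in a cell if $t$ does. For a deterministic set $\Omega$ of grid points, let $\mathcal M(G)$ be the event that

- $M\le G$ on $\Omega$, and
- more than $\lambda^2h^{-\kappa}$ cells contain some $v\in\Omega$ with $M(v)\ge-G$.

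**Proposition 2.7** *For dyadic $h\in[\lambda^6/L,1/\lambda]$, it is likely that $\mathcal M(\sqrt{Lh}/\lambda^2)$ does not occur.*

We compare near-maxima with the location of a maximum by a change of measure, an idea used for Gaussian fields in [14].

**Proof:** Fix $A$ and take $k$ from Corollary 2.5. Call a sample *good* if it satisfies that corollary and $|R(t,\eta)|\le2\sqrt L\log L$ for all grid $t$ and all $\eta$. By (6) and (7), this has probability $1-O(L^{-A})$. Let $G$ be $\sqrt{Lh}/\lambda^2$ times any constant that is at least 1. We show that

$$\mathbb P(\mathcal M(G))\le\frac{C\log L}{\lambda}\,\mathbb P(\mathcal M(CG))+O(L^{-A}).\tag{11}$$

A bounded number of iterations then proves the assertion.

*Labels.* Let $C_2=6C+1$, with $C$ from Lemma 2.6(i), and put $H_j=(C_2+2)^jG$. Take a good sample in $\mathcal M(G)$ and one of the cells counted there. Let $\Omega_j$ be the set of $v\in\Omega$ in this cell with $M(v)\ge-H_j$. Since $\Omega_0\neq\emptyset$ and $\Omega$ has polynomial size, there is a least $j$, bounded by a constant, with

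$$|\Omega_{j+1}|\le\lambda|\Omega_j|.$$

Let $2^r\le|\Omega_j|<2^{r+1}$. For $v_0\in\Omega_j$, let $U$ be the set of bins met by $\{u(v_0,i):Y(v_0,i)\le C_2H_j\}$. By goodness, $|U|\le k$.

We call the *label* $(v_0,U,j,r)$ *active* for the sample and give it weight $2^{-r}$. Each counted cell contributes weight at least 1, so the active labels have total weight at least $\lambda^2h^{-\kappa}$. The number of possible labels is polynomial.

*Perturbation.* Fix a label and write $v_0=(t_0,\tau_0)$ and $H=H_j$. Apply Lemma 2.6 to the levels $\xi_i-\tau_0$ for which $u(v_0,i)$ lies in a bin of $U$. Put $\vartheta=6H/(Lh)$. For large $L$, the function $p+\vartheta\varphi$ is a density. Let $\mathbb P'$ be the law of a sample from it.

We have $\lambda^2\vartheta\to0$ and $L\vartheta^2h\le C\lambda^{-4}$. As $\int\varphi=0$, the moment of order $\lambda^2$ of $d\mathbb P'/d\mathbb P$ under $\mathbb P'$ is

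$$\Big(\int p\,(1+\vartheta\varphi/p)^{\lambda^2+1}\Big)^L\le\exp(C\lambda^4L\vartheta^2h)\le C.$$

By Markov's inequality, every event $\mathcal E$ satisfies

$$\mathbb P'(\mathcal E)\le2\,\mathbb P(\mathcal E)+C2^{-\lambda^2}.\tag{12}$$

Couple the two samples scenario by scenario so that each pair differs with probability at most $C\vartheta h=O(H/L)$. Primes denote quantities of the second sample. For any sample, put

$$Y_j(v,i):=Y(v,i)-L\vartheta\operatorname{per}(t,\xi_i-\tau).$$

This definition depends on the label only through $j$. Since $H\ge\lambda$, Bernstein's inequality shows that, except with probability smaller than every power of $1/L$,

$$\big|Y_j'(v,i)-Y(v,i)+L\vartheta\,\Delta(t,\xi_i-\tau)\big|\le H\qquad\forall v\in\Omega,\ \forall i.\tag{13}$$

In particular, $|Y_j'-Y|\le C_2H$ and $|Y'-Y|\le CH$.

*Recognizing the label.* Suppose the label is active for the first sample and (13) holds. Then the second sample lies in $\mathcal M(CG)$. With $\Omega':=\{v\in\Omega:\min_iY_j'(v,i)\ge-2H\}$, it also has the following properties.

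(a) $\Omega'$ contains $v_0$ and meets at most $Ch^{-\kappa}$ cells.

(b) At most $\lambda2^{r+1}$ points of $\Omega'$ lie in the cell of $v_0$.

(c) The set $\{u(v_0,i):Y_j'(v_0,i)\le2C_2H\}$ meets at most $k$ bins, including all bins of $U$.

To see (a), first let $u(v_0,i)$ lie in a bin of $U$. Then $\Delta=0$, so $Y_j'(v_0,i)\ge-2H$. For all other $i$ we have $Y(v_0,i)>C_2H$, so $Y_j'(v_0,i)>0$. Thus $v_0\in\Omega'$.

Next let $v\in\Omega$ lie outside the cubes of Lemma 2.6(iii). Some $i$ has $Y(v,i)\le G\le H$. If $u(v,i)\ge u_0$, then (13) gives $Y_j'(v,i)\le H-6H+H=-4H$. Otherwise $Y(v,i)\le-Lu_0+2\sqrt L\log L$, because $i\ge2Lu_0$. In both cases $v\notin\Omega'$.

Property (b) holds because the points in question belong to $\Omega_{j+1}$. Property (c) follows from $|Y_j'-Y|\le C_2H$ and goodness of the first sample.

Properties (a)–(c) define an event that involves only the label and the second sample. For a given second sample and given $j,r$, at most $Ch^{-\kappa}\cdot\lambda2^{r+1}\cdot2^k$ labels have these properties. Summed over $j$ and $r$, their weight is at most $Ch^{-\kappa}\lambda\log L$. Now sum over all labels with their weights, using the coupling and (12). This gives

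$$\lambda^2h^{-\kappa}\,\mathbb P(\mathcal M(G),\text{ good})\le Ch^{-\kappa}\lambda\log L\cdot\mathbb P(\mathcal M(CG))+O(L^{-A}),$$

and (11) follows. □

## 3 Algorithmic Treatment

We order decisions by $x\prec x'$ if $(g^\top x,x_1,\dots,x_m)$ is lexicographically smaller than the corresponding vector of $x'$. Every nonempty compact set has a least element.

We use two standard facts [1, Chapters 7 and 14]. First-order formulas over the reals of size $r$, with polynomials of bounded degree in a bounded number of variables, admit decision and quantifier elimination in $O(r^{C_0})$ operations. Also, $r$ such polynomials have $O(r^{C_0})$ sign patterns. Here $C_0$ depends only on the number of variables. Least elements are represented by formulas and compared in this way.

**Lower Bounds:**

Subdivide the intervals of Lemma 2.1 into pieces of length at most $1/\lambda$, and $Q_0$ into closed cubes of side $1/\lambda$. On each product, $F$ is the restriction of a smooth function whose derivatives of any fixed order are bounded by $\lambda^*$. Interpolation of degree $\lceil1/\gamma\rceil$ therefore approximates $LF$ within $\lambda^*$. On common faces of cubes we take the maximum of the polynomials.

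Likewise, (A3) allows us to approximate $n$ piecewise by polynomials from below, taking minima at breakpoints. After increasing $\Lambda=\lambda^*$, we obtain piecewise polynomials $P$ and $\tilde n$, with $\lambda^*$ pieces of bounded degree, such that

$$|P-LF|\le\Lambda,\qquad n(\xi-)-\Lambda\le\tilde n(\xi)\le n(\xi).\tag{14}$$

The functions $P(\cdot,\eta)$ are upper semicontinuous, and $\tilde n$ is lower semicontinuous.

Cut $E$ at the points of $\delta\mathbb Z$ and at the jump levels into left-closed, right-open *basic intervals*. Let $\mathcal I$ be the $O(L)$ intervals forming a balanced binary tree over them. Every union of consecutive basic intervals is a union of $O(\log L)$ members of $\mathcal I$.

Let $Q\subseteq Q_0$ be a closed dyadic cube of side $h\in[\delta,1]$ with lower corner $t_Q$. For $I\in\mathcal I$, let $\rho(Q,I)$ be the maximum of $R(t_Q,\cdot)$ over the left endpoints of the basic intervals in $I$. The *cut* belonging to $Q$ and $I$ is the condition

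$$P(Tx,\eta)+\rho(Q,I)+4G_h\ \ge\ \tilde n(\eta+c^\top x)\qquad\forall\eta\in I.\tag{15}$$

By Proposition 2.2 and (14), its left-hand side is at least $N(Tx,\eta)$ when $Tx\in Q$. Hence every feasible $x$ with $Tx\in Q$ satisfies (15). Each cut defines a closed set by a formula of size $\lambda^*$.

Cuts are selected by the reweighting technique of [3, 5]. The integer $K_0=\lambda^*$ comes from Lemma 4.1 below.

**Algorithm 3.1**

*Step 1:* Give weight 1 to each cut of $Q$, and start with an empty pool.

*Step 2:* Repeat the following $\lambda K_0$ times.

- Draw $\lambda K_0$ cuts independently, with probabilities proportional to their weights, and add them to the pool.
- Find the least $x\in X$ with $Tx\in Q$ that satisfies the pool. If none exists, discard $Q$ and stop.
- Double the weight of every cut of $Q$ that $x$ violates.

*Step 3:* Return the last $x$ as $x_Q$.

Sorting the scenario costs at $t_Q$ yields all $\rho(Q,I)$. Each round tests $O(L)$ formulas of size $\lambda^*$. So Algorithm 3.1 takes $L\lambda^*$ operations.

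**Upper Bounds:**

On the smallest cubes we solve the problem exactly.

**Proposition 3.2** *Suppose the test is passed. For a cube $Q$ of side $\delta$, one can compute the least feasible $x$ with $Tx\in Q$, or establish that none exists. It is likely that this takes $L\lambda^*$ operations for every such $Q$.*

**Proof:** Each $Y(t_Q,\tau,i)$ is nonincreasing in $\tau$. By bisection, find the largest grid value $\tau_1$ with $M(t_Q,\tau_1)\ge-\Lambda$ and the smallest grid value $\tau_2$ with $M(t_Q,\tau_2)<-\Lambda$. Retain all $i$ with $Y(t_Q,\tau_1,i)<\Lambda$, and one index $i_2$ with $Y(t_Q,\tau_2,i_2)<-\Lambda$. If $\tau_1$ or $\tau_2$ does not exist, omit the corresponding indices.

Let $t\in Q$ and $Y(t,\tau,i)<0$. By (5), the index $i$ is retained if $\tau^\circ\le\tau_1$, and $Y(t,\tau,i_2)<0$ if $\tau^\circ\ge\tau_2$. So the retained indices describe feasibility on $Q$ exactly.

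Apply Corollary 2.5 at $(t_Q,\tau_1)$, with $Lh$ of order $\lambda^4\Lambda^2$. For the retained $i\ne i_2$, the numbers $u(t_Q,\tau_1,i)$ lie in $k$ bins. By (6) and (7), the count $N$ varies by $\lambda^*$ on each bin, and it differs from $i$ by at most $\Lambda$. Hence it is likely that only $\lambda^*$ indices are retained.

For a retained $i$, consider the interval $E_i=\{\eta\in E:|N(t_Q,\eta)-i|\le\Lambda\}$. For all $t\in Q$, the inequality $N(t,\eta)\ge i$ is false to the left of $E_i$ and true to its right. On $Q\times E_i$ at most $4\Lambda$ scenarios change membership. Indeed, for a compact subinterval of $E_i$, at most $2\Lambda$ change at $t_Q$ and at most $\Lambda$ change over $Q$ at each endpoint. All others keep their membership by monotonicity in $\eta$. Exhausting $E_i$ gives the claim.

These scenarios are found by testing each scenario in turn. Every retained constraint is then a formula of size $\lambda^*$. □

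**Branch-and-Bound:**

To *process* a cube means to compute $x_Q$ or to discard $Q$. We use Algorithm 3.1 if its side exceeds $\delta$, and Proposition 3.2 otherwise.

**Algorithm 3.3**

*Step 1 (Test):* If $L$ is below a fixed threshold or the test of Proposition 2.2 fails, solve (2) by enumeration and stop. This is possible since, by (A1), only finitely many $\bar y$ matter for each scenario.

*Step 2 (Initialization):* Process the unit cubes of $Q_0$ and list those not discarded.

*Step 3 (Termination):* If the list is empty, report infeasibility. Otherwise remove a cube $Q$ with least $x_Q$. If its side is $\delta$, return $x_Q$.

*Step 4 (Branching):* Process the $2^s$ dyadic children of $Q$, list those not discarded, and go to Step 3.

Every feasible $x$ has $Tx$ in some listed cube $Q$, and then $x_Q\preceq x$. The point returned in Step 3 is feasible. Thus Algorithm 3.3 is finite and correct for every sample and all random choices.

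## 4 Computational Effort

An *initial segment* is a set $\Sigma\subseteq X$ that contains, with each point, all smaller points of $X$. A cube $Q$ of side $h$ is *dead* for $\Sigma$ if $M(x)<-20G_h$ for all $x\in\Sigma$ with $Tx\in Q$.

**Lemma 4.1** *There is an integer $K_0=\lambda^*$ for which the following is likely. For every initial segment $\Sigma$ and every cube $Q$ that is dead for $\Sigma$, there are at most $K_0$ cuts of $Q$ such that each $x\in\Sigma$ with $Tx\in Q$ violates one of them.*

**Proof:** Fix $Q$ and write $G=G_h$. Take the bridge $B$ belonging to $t_Q$, and assume the test, (6), and (7). For a grid point $(t^\circ,\tau^\circ)$ with $t^\circ\in Q$, put $\eta_i=\xi_i-\tau^\circ$ and define the barrier

$$\beta(u):=L^{-1/2}\max\{i-LF(t^\circ,\eta_i)-17G:\ F(t_Q,\eta_i)=u\}.$$

As $\Sigma$ varies, the sets of roundings of $\{(Tx,c^\top x):x\in\Sigma,\ Tx\in Q\}$ form a deterministic chain of subsets of the grid. There are thus polynomially many, and we may assume the conclusion of Proposition 2.4 for each of the corresponding families of barriers.

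Let $Q$ be dead for $\Sigma$. By (5), every rounding in question has an index $i$ with $N(t^\circ,\eta_i)-i<-19G$. By Proposition 2.2(i) and (6), $B$ does not clear its barrier.

Take $Z$ from Proposition 2.4 and put $d(u)=\operatorname{dist}(u,Z)$. For each of these roundings there is then an $i$ such that $u=F(t_Q,\eta_i)$ satisfies

$$\sqrt L\,B(u)+\lambda^{-2}\sqrt{L\,d(u)}<i-LF(t^\circ,\eta_i)-16G.\tag{16}$$

Partition $[0,1]$ into $O(|Z|\lambda^6\log L)$ intervals $J$ of length at most $\max\{1/L,\lambda^{-6}\operatorname{dist}(J,Z)\}$. Group the basic intervals according to the $J$ that contains the value of $F(t_Q,\cdot)$ at their left endpoint. By monotonicity, each group is an interval, and we split it into $O(\log L)$ members of $\mathcal I$. This selects at most $K_0=\lambda^*$ cuts.

Now let $x\in\Sigma$ with $t=Tx\in Q$ and $\tau=c^\top x$. Take $i$ and $u$ from (16) for its rounding. Let $I$ be the selected interval containing $\eta=\xi_i-\tau$, and let $J$ belong to its group. Two applications of Proposition 2.2(ii) show that $u$ is within $2\Lambda/L$ of $J$. By (6) and (7),

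$$\rho(Q,I)\le\sqrt L\,B(u)+\log L\,\sqrt{L|J|+2\Lambda}+G\le\sqrt L\,B(u)+\lambda^{-2}\sqrt{L\,d(u)}+2G.$$

With (16), this gives $\rho(Q,I)<i-LF(t^\circ,\eta_i)-14G$.

Choose $\eta'\in I$ slightly larger than $\eta$. Right-continuity of $F$, Proposition 2.2(ii), and (14) yield $P(t,\eta')\le LF(t^\circ,\eta_i)+3G$. Since $\eta'+\tau>\xi_i$, we conclude that

$$P(t,\eta')+\rho(Q,I)+4G<i-7G<i-\Lambda\le\tilde n(\eta'+\tau).$$

So $x$ violates the cut. □

**Theorem 4.2** *Fix the data of (2) other than the sample, with $X$ bounded, and assume (A1)–(A3). For every $\varepsilon>0$ there is a $\gamma>0$ such that Algorithm 3.3 has the following properties.*

*(i) It always returns an optimal solution of (2) or correctly reports infeasibility.*

*(ii) For every $A$, with probability $1-O(L^{-A})$ over the sample and the random choices, it uses $O(L^{2+\varepsilon})$ operations. If $q>0$ or $q'=0$, the bound is $O(L^{1+\varepsilon})$.*

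**Proof:** Part (i) was shown in Section 3. For (ii), we may assume that the test is passed and that the conclusions of Proposition 3.2 and Lemma 4.1 hold.

*Dead cubes.* As $x$ varies, only polynomially many sets of violated cuts occur for a given cube, by the bound on sign patterns. In one round of Algorithm 3.1, a set of relative weight at least $1/(2K_0)$ is missed with probability at most $e^{-\lambda/2}$. So it is likely that, in all rounds for all cubes, the total weight grows by a factor of at most $1+1/(2K_0)$.

Suppose $Q$ has side above $\delta$ and is dead for $\Sigma$, but $x_Q\in\Sigma$. The iterates are nondecreasing, so all lie in $\Sigma$. In each of the $\lambda K_0$ rounds, one of the cuts from Lemma 4.1 therefore doubles its weight. This implies $2^\lambda\le|\mathcal I|e^{\lambda/2}$, which is false for large $L$. Hence

$$x_Q\in\Sigma\quad\Longrightarrow\quad Q\text{ is not dead for }\Sigma.\tag{17}$$

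*Counting branchings.* The roundings of initial segments form a deterministic chain of polynomial length. We may thus assume the conclusion of Proposition 2.7 for all these sets and all admissible scales.

Let $x^*$ be the least feasible point and $\Sigma=\{x\in X:x\prec x^*\}$. If (2) is infeasible, put $\Sigma=X$. Let $\Omega$ be the set of roundings of $\Sigma$. All points of $\Sigma$ are infeasible, so (5) gives $M\le\Lambda$ on $\Omega$.

A cube selected in Step 3 has $x_Q\in\Sigma$ or $x_Q=x^*$. The latter holds for at most $2^s$ cubes of each size. By (17) and (5), every other branched cube of side $h$ contains the $t$-part of some $v\in\Omega$ with $M(v)\ge-21G_h$.

Let $h'$ be the least power of two with $\sqrt{Lh'}/\lambda^2\ge21G_h$. Then $h\le h'\le\lambda^*h$ and $Lh'\ge\lambda^6$. If $h'>1/\lambda$, there are only $\lambda^*$ cubes of side $h$ altogether. Otherwise Proposition 2.7 confines these points $v$ to $\lambda^2h'^{-\kappa}$ cells of side $h'$, each of which meets $\lambda^*$ cubes of side $h$.

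Summing over the $O(\log L)$ sizes, at most $\lambda^*L^\kappa$ cubes are processed. Each takes $L\lambda^*$ operations, including the maintenance of the list. The total is at most $L^{1+\kappa}\lambda^{C_0}$, with $C_0$ independent of $\gamma$. Choose $\gamma\le\varepsilon/C_0$. □

**Remark 4.3** *(About arbitrary scenarios.)* The following clique construction, familiar from box depth problems [4], shows what sampling avoids. Take $c=0$, $X=[0,1]^m$, $Tx=(x,x)$, $\xi_-=\xi_+=1$, and $D(1)=1/2$. Let $\Phi=\|\cdot\|_\infty$, which arises from continuous recourse with all sign vectors as columns and unit costs.

Identify the vertices of a graph with points of $[0,1]$. For each pair $j<j'$ and each ordered edge $(\alpha,\alpha')$, create the scenario with entries $\alpha+1,\ \alpha-1,\ \alpha'+1,\ \alpha'-1$ in positions $j,\ m+j,\ j',\ m+j'$, and zeros elsewhere. Its cost is at most 1 exactly when $x_j=\alpha$ and $x_{j'}=\alpha'$. So $\binom m2$ scenarios can be satisfied together if and only if the graph has an $m$-clique. Padding with scenarios that are always or never satisfied moves the threshold to $L/2$.

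Under the Exponential Time Hypothesis [6, Chapter 14], Turing machines therefore cannot solve (2) for arbitrary rational scenarios with an exponent independent of the model.

**Remark 4.4** *(About the scope.)* Smoothness of the benchmark enters only through (14). Proposition 2.7 holds for every deterministic benchmark with $D(\xi_-)>0$. The constants in Theorem 4.2 depend heavily on the model and on $\varepsilon$, and we make no claim about practical performance. We do not treat benchmarks computed from the same sample or dominance in the unbounded tails. We also do not know whether the exponent $1+\varepsilon$ is attainable when $\kappa=1$.
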